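# Successive Linearization Has the Optimal Smoothed Complexity Exponent for Nonlinear Semidefinite Programs with Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear semidefinite programs with Lipschitz gradients and bounded level sets, the successive linearization method finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. We show that small perturbations of the objective do not lower this exponent. For every $\delta>0$ there is a $\sigma>0$, independent of $\varepsilon$ and of the dimension, with the following property. Under any distribution of perturbations of size at most $\sigma$ in the $C^{1,1}$ sense, every randomized algorithm needs more than $\varepsilon^{-2+\delta}$ evaluations of some objective and its derivatives when $\varepsilon$ is small. Matrices of order $O(\log^{3/2}(1/\varepsilon))$ suffice for this, and order $O(\log(1/\varepsilon))$ suffices for linear perturbations. The order has to grow: if it is fixed and a linear perturbation is drawn uniformly from a ball, successive linearization needs only $O(\log(1/\varepsilon))$ iterations on average.

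**Key Words.** Nonlinear semidefinite programs, successive linearization method, smoothed analysis, oracle complexity, lower bounds.

## 1 Introduction

We study the perturbed nonlinear semidefinite program

$$\min_{X\in\mathcal S^n}\ f(X)+\varphi(X)\quad\text{s.t.}\quad g(X)\le 0,\ X\succeq 0. \tag{1}$$

Here $\mathcal S^n$ is the space of symmetric matrices of order $n$, and $f,\varphi:\mathcal S^n\to\mathbb R$ and $g:\mathcal S^n\to\mathbb R^m$ have Lipschitz derivatives. The objective $f$ is chosen first. The perturbation $\varphi$ is then drawn from a distribution that does not depend on $f$. We write $f_\varphi:=f+\varphi$.

Kanzow, Nagel and Fukushima [9] proposed a successive linearization method for such programs, which uses first derivatives only. They proved that its accumulation points are stationary for an exact penalty problem, and their experiments took at most eight iterations. The worst-case bound for methods of this type is of order $\varepsilon^{-2}$ [3]. It is natural to ask whether that bound reflects only fragile examples, which a small random change of the data would destroy. Smoothed analysis [12] makes the question precise.

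There are reasons to expect that perturbations help. A generic linear perturbation makes a semialgebraic problem nondegenerate [7], a fact used for proximal linearization methods in [6]. Smoothed polynomial bounds hold for factorized linear semidefinite programs [4]. For convex objectives, Cortild and Cartis [5] showed that random perturbations improve the dependence of first-order methods on $\varepsilon$.

The known lower bounds do not answer the question. The examples of Carmon, Duchi, Hinder and Sidford [2] have dimension at least of order $\varepsilon^{-2}$. They are therefore compatible with a smoothed bound that is polynomial in the dimension and in $\log(1/\varepsilon)$. The examples in [1, 13, 16] have fixed dimension, and Theorem 2.3 below shows that in our setting no power of $1/\varepsilon$ survives a random linear perturbation in fixed dimension.

We prove that the exponent 2 does survive once the dimension is polylogarithmic in $1/\varepsilon$. To state this, let $\mathcal F_n$ be the class of functions $f$ such that $Df$ is 1-Lipschitz and $\|Df(I)\|\le1$. Call $\varphi$ *$\sigma$-small* if $\varphi/\sigma\in\mathcal F_n$. A matrix $X\succeq0$ is *$\varepsilon$-stationary* for (1) if there are $\lambda\in\mathbb R^m_+$ and $U\succeq0$ with

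$$\Big\|Df_\varphi(X)+\sum_{i=1}^m\lambda_iDg_i(X)-U\Big\|\le\varepsilon,\qquad \langle U,X\rangle+\sum_{i=1}^m\lambda_i\max\{0,-g_i(X)\}\le\varepsilon. \tag{2}$$

It is an *$\varepsilon$-KKT point* if also $g_i(X)\le\varepsilon$ for all $i$. A concrete case with a compact feasible set is

$$\min\ f(X)+\varphi(X)\quad\text{s.t.}\quad \tfrac12\|X-I\|^2-2\le0,\ X\succeq0,\qquad f\in\mathcal F_n. \tag{3}$$

For $\sigma$-small perturbations with $\sigma\le1$, successive linearization finds an $\varepsilon$-KKT point of (3) with $O(\varepsilon^{-2})$ evaluations of $f$ and $Df$. Our main result, Theorem 5.3, excludes every smoothed bound of the form

$$\Gamma(\sigma)\,e^{o(n^{2/3})}\,\varepsilon^{-2+\delta},\qquad\delta>0,$$

whatever the function $\Gamma$ and the distributions of $\sigma$-small perturbations. The algorithm may be randomized, may know $\varphi$, and may use derivatives of $f$ of all orders. To our knowledge, even a bound polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$ had not been excluded for stationary points.

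The difficulty is that the gradient of the perturbation is far larger than $\varepsilon$. Moreover, the construction must not create any saddle point that is easy to find, since a saddle point is an acceptable answer. We use averages of many weak oscillations as variables. A large perturbation mainly shifts their phases, and the law of large numbers makes the averages insensitive to this shift.

Several ingredients come from earlier work. The information argument is the zero-chain technique of [2]. The oscillations resemble random Fourier features [11], and their arrangement on many scales recalls Whitney's example [14]. The upper bound for small $n$ combines Minty's parametrization [10] with a count of nearly critical values in the spirit of Yomdin [15].

Section 2 contains the upper bounds. Section 3 constructs the hard objectives, and Section 4 locates their stationary points after perturbation. Section 5 proves the lower bound, and Section 6 discusses its scope.

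Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the trace inner product and the Frobenius norm on $\mathcal S^n$, or their Euclidean counterparts. Hessians carry the operator norm. We put $N:=n(n+1)/2$.

## 2 Successive Linearization Method

For a penalty parameter $\alpha>0$, define

$$p(X):=f_\varphi(X)+\alpha\sum_i\max\{0,g_i(X)\},$$

$$\Phi(X,\Delta):=f_\varphi(X)+\langle Df_\varphi(X),\Delta\rangle+\alpha\sum_i\max\{0,g_i(X)+\langle Dg_i(X),\Delta\rangle\}.$$

The following scheme includes [9, Algorithm 2.1].

**Algorithm 2.1**

(S.0) Fix $\alpha>0$, $\rho\in(0,1)$, $\gamma>1$, $0<c_{\min}\le c_0\le c_{\max}$ and $X^0\succeq0$. Put $k:=0$.

(S.1) Let $\Delta^k$ minimize $\frac12c_k\|\Delta\|^2+\Phi(X^k,\Delta)$ subject to $X^k+\Delta\succeq0$. Put $\chi_k:=c_k\|\Delta^k\|$, and stop if $\chi_k=0$.

(S.2) Call the iteration *successful* if
$$p(X^k)-p(X^k+\Delta^k)\ge\rho\,\big(p(X^k)-\Phi(X^k,\Delta^k)\big).$$
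In that case put $X^{k+1}:=X^k+\Delta^k$ and select $c_{k+1}\in[c_{\min},c_{\max}]$ by a fixed rule. Otherwise put $X^{k+1}:=X^k$ and $c_{k+1}:=\gamma c_k$.

(S.3) Increase $k$ by one and return to (S.1).

We assume the following for some $\Lambda\ge1$.

**(A.1)** $Df_\varphi$ and all $Dg_i$ are $\Lambda$-Lipschitz and have norm at most $\Lambda$ at $X^0$.

**(A.2)** Every $X\succeq0$ with $p(X)\le p(X^0)$ satisfies $\|X-X^0\|\le\Lambda$.

In this section, $C$ denotes constants that depend only on $\Lambda$, $m$ and the scalar parameters of the algorithm. Put $\ell:=\Lambda(1+\alpha m)$.

**Lemma 2.2** *Under (A.1) and (A.2), the following statements hold.*

*(a) We have $c_{\min}\le c_k\le C$ and $\chi_k\le C$. At most $C$ consecutive iterations are unsuccessful, and a successful iteration decreases $p$ by at least $\chi_k^2/C$.*

*(b) $X^k$ is $C\chi_k$-stationary, with multipliers that satisfy $\lambda_i\le\alpha$ and $(\alpha-\lambda_i)\max\{0,g_i(X^k)\}\le C\chi_k$.*

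*(c) If iteration $k$ is successful, then*
$$p(Y)\ge p(X^{k+1})-\ell\|Y-X^{k+1}\|^2-C\chi_k^2\qquad\text{for all }Y\succeq0.$$

**Proof.** Assumption (A.1) and the optimality of $\Delta^k$ give

$$|p(X+\Delta)-\Phi(X,\Delta)|\le\tfrac\ell2\|\Delta\|^2, \tag{4}$$

$$\Phi(X^k,Y-X^k)\ge\Phi(X^k,\Delta^k)-c_k\langle\Delta^k,Y-X^k-\Delta^k\rangle\qquad(Y\succeq0). \tag{5}$$

Taking $Y=X^k$ yields $p(X^k)-\Phi(X^k,\Delta^k)\ge c_k\|\Delta^k\|^2$. Hence $p(X^k)$ is nonincreasing and (A.2) applies to all iterates. The function $\Phi(X^k,\cdot)$ is then $C$-Lipschitz, so $\chi_k\le C$. By (4), an iteration is successful whenever $c_k\ge\ell/(2-2\rho)$. Statement (a) follows.

The subproblem is convex and strictly feasible. Thus there are $\lambda\in[0,\alpha]^m$ and $U\succeq0$ with

$$Df_\varphi(X^k)+\sum_i\lambda_iDg_i(X^k)-U=-c_k\Delta^k,\qquad\langle U,X^k+\Delta^k\rangle=0.$$

Moreover, $g_i(X^k)+\langle Dg_i(X^k),\Delta^k\rangle$ is nonnegative if $\lambda_i>0$ and nonpositive if $\lambda_i<\alpha$. The first equation gives $\|U\|\le C$, and (b) follows.

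For (c), let $D:=\|Y-X^{k+1}\|$. By (4) and (5),

$$p(Y)\ge p(X^{k+1})-\tfrac\ell2\|\Delta^k\|^2-\chi_kD-\tfrac\ell2\big(D+\|\Delta^k\|\big)^2 .$$

Now apply Young's inequality. □

Let $K(\varepsilon)$ be the first index $k$ with $\chi_k\le\varepsilon$. Part (a) of the next theorem is the standard estimate, cf. [3].

**Theorem 2.3** *Let $\varepsilon\in(0,1]$.*

*(a) Under (A.1) and (A.2), $K(\varepsilon)\le C\varepsilon^{-2}$.*

*(b) Let $\varphi=\langle V,\cdot\rangle$, where $V$ is uniform on the ball $\|V\|\le\sigma$ and $0<\sigma\le1$. If (A.1) and (A.2) hold with the same $\Lambda$ for all these $V$, then*
$$\mathbb E\,K(\varepsilon)\le(C/\sigma)^N\log(2/\varepsilon).$$

**Proof.** The total decrease of $p$ is at most $C$, so (a) follows from Lemma 2.2(a).

For (b), fix $t\in[\varepsilon,C]$. Let $\mathcal M_t$ be the set of all pairs $(V,X^{k+1})$ such that $k$ is a successful iteration of the run for $V$ and $t<\chi_k\le2t$. Take $(V,Y),(V',Y')\in\mathcal M_t$. Apply Lemma 2.2(c) to each pair at the point of the other, and add. This gives

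$$\langle V-V',Y-Y'\rangle\le2\ell\|Y-Y'\|^2+Ct^2 .$$

Hence $Z:=5\ell Y-V$ and $Z':=5\ell Y'-V'$ satisfy

$$\|Z-Z'\|^2\ge5\ell^2\|Y-Y'\|^2+\|V-V'\|^2-Ct^2 .$$

All such $Z$ lie in a ball of radius $C$, which can be covered by $(C/t)^N$ balls of radius $t$. Therefore $\mathcal M_t$ is a union of at most $(C/t)^N$ sets of diameter at most $Ct$.

The run meets a given one of these sets with probability at most $(Ct/\sigma)^N$. Suppose it does so at iterations $k_1<\dots<k_q$. Lemma 2.2(a) and (c) give

$$(q-1)t^2/C\le p(X^{k_1+1})-p(X^{k_q+1})\le Ct^2,$$

so $q\le C$. The expected number of successful iterations with $t<\chi_k\le2t$ is thus at most $(C/\sigma)^N$. Sum over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ and use Lemma 2.2(a) for the unsuccessful iterations. □

## 3 Construction of Hard Objectives

We first define a function of variables indexed by the nodes of a tree. We then replace each variable by an oscillating function of $x\in\mathbb R^N$.

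Fix integers $b\ge2$ and $J\ge1$, and put $\beta:=(4b)^{-1/2}$. A *node* is a word $a$ over $\{1,\dots,b\}$ of length $|a|\le J$. We call $|a|$ its *level*. The root is the empty word $\emptyset$, and the leaves are the words of length $J$. Every node $a$ with $|a|<J$ is *inner* and has the children $a1,\dots,ab$. Each node $u\ne\emptyset$ carries a real variable $z_u$.

Choose nondecreasing $C^\infty$ functions $A:\mathbb R\to[0,1]$ and $G,H:\mathbb R\to[0,20]$, with compactly supported derivatives, such that

$$\begin{aligned}&A=0\ \text{on }(-\infty,2],&&A=1\ \text{on }[3,\infty),\\ &H=0\ \text{on }(-\infty,1],&&H'\ge4\ \text{on }[2,3],\qquad G'\ge4\ \text{on }[-1,2].\end{aligned}$$

For a leaf $a$ put $P_a:=1$ and $E_a:=0$. For inner nodes $a$ and nodes $u\neq\emptyset$, define recursively

$$P_a:=\prod_{i=1}^bA(z_{ai}),\qquad E_a:=\sum_{i=1}^b\Big(\prod_{l<i}A(z_{al})\Big)R_{ai},$$

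$$R_u:=H(z_u)+40A(z_u)+\big(1-A(z_u)\big)\big(P_uG(z_u)+\beta^2E_u\big).$$

Finally, let $\Psi:=E_\emptyset$.

The function $\Psi$ describes a counter. Think of $u$ as finished when $z_u\ge3$. Once all children of $u$ are finished, the term $G$ pushes $z_u$ upwards, and then $H$ takes over. As $z_u$ passes from 2 to 3, the subtree below $u$ is switched off and that of the next sibling is switched on.

The extent to which a subtree is switched on is measured by

$$\pi_\emptyset:=1,\qquad\pi_{ai}:=\pi_a\kappa_{ai},\qquad\kappa_{ai}:=\big(1-A(z_{ai})\big)\prod_{l<i}A(z_{al}).$$

Since $\sum_i\kappa_{ai}=1-P_a\le1$, we have

$$\sum_{|a|=j}\pi_a\le1\qquad\text{for every level }j. \tag{6}$$

Unfolding the recursion gives

$$\Psi=\sum_a\beta^{2|a|}\pi_aY_a,\qquad Y_a:=\sum_{i=1}^b\Big(\prod_{l<i}A(z_{al})\Big)\big(H(z_{ai})+40A(z_{ai})\big)+\beta^{-2}P_aG(z_a). \tag{7}$$

In $Y_a$, the sum is omitted for leaves and the last term is omitted for the root. We also need the scaled derivatives

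$$s_u:=\beta^{-2(|u|-1)}\,\partial\Psi/\partial z_u .$$

**Lemma 3.1** *There is a constant $S\ge1$, depending only on $b$, such that the following holds for all values of the variables.*

*(a) We have $s_u\ge0$ and $\sum_{|u|=j}s_u\le S$ for each level $j$. If $\pi_a=0$, then $s_{ai}=0$ for all $i$.*

*(b) If $u=ai$, $\pi_a=1$ and $z_{al}\ge3$ for all $l<i$, then*
$$s_u\ge H'(z_u)+\big(1-A(z_u)\big)P_uG'(z_u).$$

*(c) For levels $1\le i\le j$,*
$$\sum_{|u|=i}\ \sum_{|w|=j}\Big|\frac{\partial^2\Psi}{\partial z_u\partial z_w}\Big|\le S\beta^{2(j-1)} .$$

**Proof.** Induction from the leaves gives $0\le R_u\le60$ and $0\le\beta^2E_a\le15$. Hence the middle term in

$$\frac{\partial R_u}{\partial z_u}=H'(z_u)+A'(z_u)\big(40-P_uG(z_u)-\beta^2E_u\big)+\big(1-A(z_u)\big)P_uG'(z_u)$$

is nonnegative. The functions $P_a$, $R_u$ and $E_a$ are therefore nondecreasing in every variable. The chain rule yields

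$$s_{ai}=\pi_a\Big(\frac{\partial E_a}{\partial z_{ai}}+\beta^{-2}G(z_a)\frac{\partial P_a}{\partial z_{ai}}\Big),$$

where the second term is absent for $a=\emptyset$. The bracket is nonnegative and bounded in terms of $b$. Together with (6), this proves (a). The bracket is also at least $\big(\prod_{l<i}A(z_{al})\big)\,\partial R_{ai}/\partial z_{ai}$, which proves (b).

For (c), differentiate (7). Only terms with $|a|\ge j-1$ contribute. The product $\pi_a$ has one factor $\kappa$ for each level up to $|a|$, and that factor depends on at most $b$ variables of its level. A derivative with respect to a variable of a given level falls either on that factor or on $Y_a$. So there are at most four ways to distribute the two derivatives.

Fix one of these ways and the length $|a|$. Sum the absolute values over $u$, $w$ and the letters of $a$, starting with the last letter. The factor $Y_a$, which depends on at most $b+1$ variables, contributes a constant depending only on $b$. So does each of the at most two differentiated levels. Every other level contributes at most 1, because the factors $\kappa$ of siblings sum to at most 1. The total is therefore bounded by a constant times $\sum_{l\ge j-1}\beta^{2l}$. □

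Now put

$$\eta:=\frac1{100S},\qquad\tau:=\frac{\eta}{2S},\qquad r_j:=\eta\beta^{j-1}\quad(j=1,\dots,J).$$

Let $d$ be a positive integer with $Jd\le N$. Split $x\in\mathbb R^N$ into blocks $x^1,\dots,x^J\in\mathbb R^d$ and a remainder. For every node $u\ne\emptyset$, choose a vector of *phases* $\omega_u\in[0,2\pi)^d$. With $j=|u|$, define

$$z_u(x):=\frac{\sqrt2}{\tau d}\sum_{l=1}^d\sin\Big(\frac{\tau\sqrt d}{r_j}\,x^j_l+\omega_{u,l}\Big),$$

and let

$$W(x):=r_1^2\,\Psi\big(z(x)\big),\qquad F(x):=\tfrac12\|x\|^2-W(x).$$

All $b^j$ nodes of level $j$ share the block $x^j$, which keeps the dimension small. We write $s_u(x)$, $\pi_a(x)$ and $P_a(x)$ for the values at $z(x)$.

We have $\nabla z_u=e_u/r_j$, where $e_u(x)$ is supported on block $j$ and has the entries

$$\sqrt{2/d}\,\cos\big(\tau\sqrt d\,x_l^j/r_j+\omega_{u,l}\big).$$

Consequently

$$\|e_u(x)\|\le\sqrt2,\qquad\|e_u(x)-e_u(y)\|\le\frac{\eta}{Sr_j}\|x^j-y^j\|, \tag{8}$$

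and

$$\nabla W=\sum_{j=1}^Jq_j,\qquad q_j(x):=r_j\sum_{|u|=j}s_u(x)e_u(x). \tag{9}$$

**Lemma 3.2** *For all phases and all $x$,*
$$\sum_{i\ge j}\|q_i(x)\|\le3Sr_j,\qquad\|\nabla W(x)\|\le0.03,\qquad\|\nabla^2F(x)\|\le L:=8S.$$

**Proof.** The first two bounds follow from Lemma 3.1(a), (8) and $\beta\le\frac12$. Next,

$$\nabla^2W=r_1^2\sum_{u,w}\frac{\partial^2\Psi}{\partial z_u\partial z_w}\nabla z_u\nabla z_w^T+\sum_ur_{|u|}^2s_u\nabla^2z_u .$$

By Lemma 3.1(c), the $(i,j)$ block of the first sum has norm at most $2S\beta^{|i-j|}$. That sum thus has norm at most $6S$. The second sum is diagonal and has norm at most $\eta$, by (8) and Lemma 3.1(a). □

## 4 Stationary Points after Perturbation

Fix a function $\psi:\mathbb R^N\to\mathbb R$ with $\eta$-Lipschitz gradient. No bound on $\nabla\psi(0)$ is needed here. From now on, all entries of all phases are independent and uniform on $[0,2\pi)$. Let

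$$\Sigma:=\{x:\ \|\nabla F(x)+\nabla\psi(x)\|\le\eta r_J\}.$$

We will show that, with high probability, the counter has run to its end at every point of $\Sigma$.

The main step is the next lemma. It says that on $\Sigma$ the relevant variables obey $z_u\approx s_u$, a relation in which $\psi$ no longer appears.

**Lemma 4.1** *There is a constant $C_1$, depending only on $b$, with the following property. Let $\theta\in(0,1)$ and suppose that*

$$d\ge C_1\big(J^2+\log(1/\theta)\big),\qquad\text{or}\qquad\psi\text{ is affine and }d\ge C_1\big(J+\log(1/\theta)\big). \tag{10}$$

*Then, with probability at least $1-\theta$,*
$$|z_u(x)-s_u(x)|\le\tfrac12$$
*holds simultaneously for all $x\in\Sigma$, all inner nodes $a$ with $\pi_a(x)=1$, and all children $u$ of $a$.*

**Proof.** The points of $\Sigma$ depend on the phases, so concentration cannot be applied at them directly. We compare them with finitely many reference points.

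*Step 1: Reference points.* Fix an inner node $a$ and put $j:=|a|+1$. Let $\mathcal C_a$ be the set of all children of proper prefixes of $a$. These are $b(j-1)$ nodes, all of level less than $j$.

Put $h:=\eta\beta^{J-1}/(3b)$. Let $\mathcal T_a$ consist of the vectors $t=(t_w)_{w\in\mathcal C_a}$ whose entries are nonnegative integer multiples of $h$ and sum to at most $S$ on each level. For $t\in\mathcal T_a$ define

$$B_t(y):=\sum_{w\in\mathcal C_a}r_{|w|}\,t_w\,e_w(y).$$

Different levels act on different blocks, so (8) shows that $B_t$ is $\eta$-Lipschitz. Thus $B_t-\nabla\psi$ is a contraction, and there is a unique $y=y(a,t)$ with

$$y=B_t(y)-\nabla\psi(y). \tag{11}$$

This point depends only on phases of levels less than $j$.

*Step 2: Concentration.* Condition on those phases, and let $u,w$ be children of $a$. Then $\tau z_u(y)/\sqrt2$ is an average of $d$ independent variables in $[-1,1]$ with mean zero. Also, $\langle e_u(y),e_w(y)\rangle$ is an average of $d$ independent variables in $[-2,2]$ with mean $\mathbf 1_{u=w}$. By Hoeffding's inequality [8], the conditions

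$$|z_u(y)|\le\eta,\qquad\big|\langle e_u(y),e_w(y)\rangle-\mathbf 1_{u=w}\big|\le\eta\qquad(u,w\text{ children of }a) \tag{12}$$

fail with probability at most $4b^2\exp(-d\eta^2\tau^2/4)$.

There are at most $b^J(1+S/h)^{bJ}=\exp(O(J^2))$ pairs $(a,t)$. If $\psi$ is affine, then block $j$ of $y$ equals block $j$ of the constant vector $-\nabla\psi$. In that case (12) does not depend on $t$, and only $b^J$ events have to be considered. For a suitable $C_1$, a union bound therefore shows that (12) holds for all $(a,t)$ with probability at least $1-\theta$. We assume this from now on.

*Step 3: Comparison.* Let $x\in\Sigma$ and $\pi_a(x)=1$, and evaluate all $s_w$ and $q_i$ at $x$. Every prefix of $a$ also has $\pi=1$. By (6), all other nodes of level at most $|a|$ have $\pi=0$. By Lemma 3.1(a), a node $w$ of level at most $j$ with $s_w\ne0$ therefore belongs to $\mathcal C_a$ or is a child of $a$.

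Obtain $t\in\mathcal T_a$ by rounding each $s_w$, $w\in\mathcal C_a$, down to a multiple of $h$. Then

$$\Big\|\sum_{i<j}q_i-B_t(x)\Big\|\le3bhr_1=\eta r_J .$$

By (9) and the definition of $\Sigma$,

$$x=\sum_{i=1}^Jq_i-\nabla\psi(x)+\xi,\qquad\|\xi\|\le\eta r_J. \tag{13}$$

Let $y=y(a,t)$. Subtracting (11) from (13) and using Lemma 3.2 gives

$$\|x-y\|\le2\eta\|x-y\|+3Sr_j+2\eta r_J,$$

so $\|x-y\|\le4Sr_j$. Block $j$ of the same difference contains no contribution from $B_t$ or from $q_i$ with $i\neq j$. Identifying $q_j$ with its $j$th block, we get

$$\|x^j-y^j-q_j\|\le\eta\|x-y\|+\eta r_J\le5\eta Sr_j .$$

By (8), $\|e_w(x)-e_w(y)\|\le4\eta$ for each child $w$ of $a$. Hence

$$\Big\|\frac{x^j-y^j}{r_j}-\sum_{w\text{ child of }a}s_w\,e_w(y)\Big\|\le9\eta S. \tag{14}$$

For a child $u$ of $a$, Taylor's formula and (8) give

$$\Big|z_u(x)-z_u(y)-\Big\langle e_u(y),\frac{x^j-y^j}{r_j}\Big\rangle\Big|\le\frac{\eta}{2Sr_j^2}(4Sr_j)^2=8\eta S .$$

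Combining this with (12) and (14), we obtain

$$|z_u(x)-s_u|\le8\eta S+\eta+9\sqrt2\,\eta S+\eta S\le23\eta S<\tfrac12. \qquad\square$$

**Proposition 4.2** *On the event of Lemma 4.1, every $x\in\Sigma$ satisfies $P_\emptyset(x)=1$. In particular, $z_u(x)>2$ for every node $u$ of level 1.*

**Proof.** Fix $x\in\Sigma$. We show by induction from the leaves that $\pi_a=1$ implies $P_a=1$. For leaves this holds by definition.

Let $a$ be an inner node with $\pi_a=1$ and $P_a<1$. Let $u$ be its first child with $z_u<3$. Then Lemma 3.1(b) applies to $u$, and Lemma 4.1 gives $z_u\ge s_u-\frac12\ge-\frac12$.

If $z_u\in[2,3)$, then $s_u\ge H'(z_u)\ge4$. If $z_u\in[-\frac12,2)$, then $A(z_u)=0$ and $\pi_u=1$. The induction hypothesis gives $P_u=1$, and so $s_u\ge G'(z_u)\ge4$. In both cases $z_u\ge s_u-\frac12>3$, a contradiction.

Since $\pi_\emptyset=1$, the assertion follows. □

## 5 The Lower Bound

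An *algorithm* chooses query points adaptively, possibly at random, and then outputs a point. A query returns the value and all derivatives of the unperturbed objective. The perturbation and the constraints are known to the algorithm. Queries need not be feasible, and computation between queries is free.

List the nodes other than the root as $u_1,\dots,u_T$ in post-order. Thus the subtrees of $a1,\dots,ab$ are listed one after another, followed by $a$. We have $b^J\le T\le2b^J$, and $u_T$ has level 1. Let $\Psi_t$ arise from $\Psi$ by setting $z_{u_l}=0$ for all $l>t$. Let $F_t$ be defined like $F$, with $\Psi_t$ in place of $\Psi$.

**Lemma 5.1** *On the open set where $z_{u_l}<1$ for all $l\ge t$, we have $\Psi=\Psi_t$.*

**Proof.** Let $u=u_l$ with $l>t$. On this set $A(z_u)=H(z_u)=0$, so $z_u$ enters (7) only through $\pi_uP_uG(z_u)$. We also have $A(z_{u_{l-1}})=0$. It suffices to show that $A(z_{u_{l-1}})$ is a factor of $\pi_uP_u$.

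If $u$ is inner, then $u_{l-1}$ is its last child, and the factor occurs in $P_u$. If $u$ is a leaf, then $u\ne u_1$ implies $u=a\,i\,1\cdots1$ with $i\ge2$, where the string of ones may be empty. In this case $u_{l-1}$ is child number $i-1$ of $a$. The factor then occurs in $\kappa_{ai}$, and hence in $\pi_u$. □

This gives a lower bound without constraints, in which the linear part of the perturbation may be arbitrarily large.

**Proposition 5.2** *Let $\psi$ have an $\eta$-Lipschitz gradient, and let (10) hold with a sufficiently large constant $C_1$ depending only on $b$. Then any algorithm that makes fewer than $b^J$ queries to $F$ outputs a point of $\Sigma$ with probability at most $2\theta$.*

**Proof.** By conditioning on its random choices, we may assume that the algorithm is deterministic. Adding queries if necessary, we may assume that it queries $x_1,\dots,x_{T-1}$ and outputs $x_T$.

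Consider a simulated run in which query number $t$ is answered with $F_t$ instead of $F$. In this run $x_t$ depends only on the phases of $u_1,\dots,u_{t-1}$. For $l\ge t$, Hoeffding's inequality gives

$$\mathbb P\big(z_{u_l}(x_t)\ge1\big)\le\exp(-d\tau^2/4).$$

For large $C_1$ we have $T^2\exp(-d\tau^2/4)\le\theta$. So, with probability at least $1-\theta$, we have $z_{u_l}(x_t)<1$ whenever $t\le l\le T$.

On this event, Lemma 5.1 shows that $F=F_t$ near $x_t$ for every $t$. By induction, the true run coincides with the simulated one, and its output satisfies $z_{u_T}(x_T)<1$. By Proposition 4.2, such a point lies outside $\Sigma$, except on a further event of probability at most $\theta$. □

We now return to (1). Call $g$ *admissible* if each $g_i$ is convex and satisfies $g_i\le-1$ and $\|Dg_i\|\le2$ on the ball $\|X-I\|\le\frac12$. The constraint in (3) is admissible, and it remains so under sufficiently small $C^{1,1}$ perturbations.

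**Theorem 5.3** *For every $\delta\in(0,1)$ there are $\sigma,\varepsilon_0\in(0,1)$ and $C>0$ with the following property. Let*
$$0<\varepsilon\le\varepsilon_0,\qquad n\ge C\log^{3/2}(1/\varepsilon).$$
*Let $(\varphi,g)$ have any distribution such that, almost surely, $\varphi$ is $\sigma$-small and $g$ is admissible. Then, for every algorithm that makes at most $\varepsilon^{-2+\delta}$ queries, there is a $C^\infty$ function $f\in\mathcal F_n$ for which the output is $\varepsilon$-stationary for (1) with probability at most $\varepsilon$.*

*If $\varphi$ is almost surely affine, then $n\ge C\log(1/\varepsilon)$ suffices.*

**Proof.** Choose $b$ with $\log b\ge(1-\delta/4)\log(4b)$. This fixes $S$, $\eta$ and $L$. Put $\sigma:=\eta/L$.

Let $J$ be the largest integer with $3L\varepsilon\le\eta^2\beta^{J-1}=\eta r_J$. For small $\varepsilon$ we have $1\le J=O(\log(1/\varepsilon))$ and

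$$b^J\ge(4b)^{J(1-\delta/4)}\ge\Big(\frac{\eta^2}{3L\varepsilon}\Big)^{2-\delta/2}>\varepsilon^{-2+\delta}.$$

Take $\theta=\varepsilon/2$ and the smallest $d$ allowed in Proposition 5.2. Then $Jd=O(\log^3(1/\varepsilon))$ in general, and $Jd=O(\log^2(1/\varepsilon))$ in the affine case. Thus $Jd\le N$ if $C$ is large enough.

Let $x\in\mathbb R^N$ be the coordinate vector of $X-I$ in an orthonormal basis of $\mathcal S^n$. Define

$$f(X):=F(x)/L,\qquad\psi(x):=L\varphi(X).$$

Lemma 3.2 shows that $f\in\mathcal F_n$ for all phases. Also, $\nabla\psi$ is $\eta$-Lipschitz and $\|\nabla\psi(0)\|\le\eta$.

We claim that $x\in\Sigma$ whenever $X$ is $\varepsilon$-stationary. Admissibility and $U\succeq0$ give

$$\langle Dg_i(X),X-I\rangle\ge g_i(X)-g_i(I)\ge-\max\{0,-g_i(X)\},\qquad-\langle U,X-I\rangle\ge-\langle U,X\rangle .$$

Hence (2) implies $\langle Df_\varphi(X),X-I\rangle\le\varepsilon(1+\|x\|)$. On the other hand,

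$$L\langle Df_\varphi(X),X-I\rangle=\langle x-\nabla W(x)+\nabla\psi(x),x\rangle\ge0.99\|x\|^2-0.04\|x\| .$$

Since $L\varepsilon\le10^{-4}$, it follows that $\|x\|\le\frac12$. Therefore $X\succeq\frac12I$ and $g_i(X)\le-1$. The second inequality in (2) now gives

$$\|U\|+\sum_i\lambda_i\|Dg_i(X)\|\le2\langle U,X\rangle+2\sum_i\lambda_i\max\{0,-g_i(X)\}\le2\varepsilon .$$

So $\|Df_\varphi(X)\|\le3\varepsilon$, that is, $\|\nabla F(x)+\nabla\psi(x)\|\le3L\varepsilon\le\eta r_J$. This proves the claim.

Draw the phases independently of $(\varphi,g)$. For each fixed $(\varphi,g)$, Proposition 5.2 bounds the probability of success by $\varepsilon$. By Fubini's theorem, some fixed choice of phases has success probability at most $\varepsilon$ over $(\varphi,g)$ and the random choices of the algorithm. □

We finish by comparing the bounds on problem (3). For every $n$ and $\sigma\in(0,1]$, fix a distribution of $\sigma$-small perturbations. Define the *smoothed complexity* $Q(n,\sigma,\varepsilon)$ as the least number of queries with which some algorithm finds an $\varepsilon$-KKT point of (3) with probability at least $\frac12$, for every $f\in\mathcal F_n$.

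**Corollary 5.4** *Let $\varepsilon\in(0,1]$.*

*(a) For every choice of the distributions, $Q(n,\sigma,\varepsilon)\le C\varepsilon^{-2}$ with an absolute constant $C$. Algorithm 2.1 attains this bound.*

*(b) For no choice of the distributions is there a bound $Q(n,\sigma,\varepsilon)\le\Gamma(\sigma)e^{\nu_n}\varepsilon^{-2+\delta}$, valid for all $n,\sigma,\varepsilon$, with $\delta>0$ and $\nu_n=o(n^{2/3})$. For affine perturbations, $\nu_n=o(n)$ is excluded as well.*

*(c) If $\varphi=\langle V,\cdot\rangle$ with $V$ uniform on $\|V\|\le\sigma$, then $Q(n,\sigma,\varepsilon)\le(C/\sigma)^{n(n+1)/2}\log(2/\varepsilon)$. Algorithm 2.1 attains this bound too.*

**Proof.** Run Algorithm 2.1 with $X^0=I$, $\alpha=10$ and fixed values of the other parameters. Write $t=\|X-I\|$. The inequality $p(X)\le p(I)$ implies $4t^2-2t-20\le0$, so $t\le\frac52$. Thus (A.1) and (A.2) hold with $\Lambda=3$.

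By Lemma 2.2(b), the iterate $X$ with index $K(\varepsilon/C)$ satisfies (2) and $(10-\lambda)\max\{0,g(X)\}\le\varepsilon$. If $g(X)>0$, then $t>2$. Taking the inner product with $X-I$ in (2) gives $\lambda t^2\le(2+2t)t+\varepsilon(t+1)$, so $\lambda\le4$ and $g(X)\le\varepsilon$. Hence $X$ is an $\varepsilon$-KKT point. Each iteration makes one new query, so (a) and (c) follow from Theorem 2.3 and Markov's inequality.

For (b), we may assume $\delta<1$. Apply Theorem 5.3 with $\delta/2$, the corresponding $\sigma$, and the smallest allowed $n$. Then $\Gamma(\sigma)e^{\nu_n}\le\varepsilon^{-o(1)}$ as $\varepsilon\to0$, while $Q(n,\sigma,\varepsilon)>\varepsilon^{-2+\delta/2}$. This contradicts the proposed bound. □

## 6 Final Remarks

For objectives with Lipschitz gradients, successive linearization has the best exponent of $1/\varepsilon$ among all smoothed oracle bounds that are polynomial in the dimension. This holds for every model of small $C^{1,1}$ perturbations drawn independently of the objective. Random linear terms, random quadratic terms and random fields are all covered, as long as they are $\sigma$-small. For unbounded distributions such as Gaussian ones, the success probability in Theorem 5.3 increases by at most the probability that $\varphi$ is not $\sigma$-small.

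The constraints are inactive at the stationary points of the hard instances. The result is therefore not special to the semidefinite cone, and Proposition 5.2 gives it for unconstrained minimization.

The theorem has limits. The size $\sigma$ depends on $\delta$, and we do not prove a lower bound of the exact order $\varepsilon^{-2}$. Our objectives come with no bound on their third derivatives that is uniform in $\varepsilon$, so we make no claim about smoother classes or about explicitly given polynomial data.

A gap also remains in the dimension. For uniform linear perturbations of a fixed small size, the smoothed complexity is $\varepsilon^{-o(1)}$ when $n=o(\sqrt{\log(1/\varepsilon)})$, and it exceeds $\varepsilon^{-2+\delta}$ when $n\ge C\log(1/\varepsilon)$. We do not know where the transition lies.
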